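\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Minimax Price of Inherent Bellman Error\\ in Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider offline reinforcement learning with $d$ linear features, $A$ actions, horizon $H$ and inherent Bellman error $\eps$. Given $n$ transitions, the learner must compete with every policy whose mean features have coverage parameter at most $C$. Golowich and Moitra obtained suboptimality $\mathrm{poly}(d,H)\cdot C(\sqrt\eps+1/\sqrt n)$ and showed that the exponent of $\eps$ is optimal. We determine the dependence on the other parameters. When value functions have unit range and $\eps$ is below an explicit inverse-polynomial threshold, the minimax suboptimality is
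\[
\Theta\Big(\big(Hd\min\{d,\log A\}\big)^{1/4}\sqrt{C\eps}\Big)+\widetilde\Theta\big(C\sqrt{d/n}\big).
\]
No logarithm is hidden in the first term. The upper bound holds for all comparators at once. It is attained by an actor-critic method that runs in polynomial time given suitable access to the feature set, and a version that needs no such access also improves the earlier guarantee. The lower bound shows that a factor $d^{1/4}$ is unavoidable even with two actions.
\end{abstract}

\section{Introduction}

In \emph{offline reinforcement learning (RL)}, a learner chooses a policy for a Markov decision process (MDP) from a fixed log of transitions. A log usually says nothing about large parts of the MDP, so the learner cannot hope to act optimally. The usual goal is instead a guarantee under \emph{single-policy coverage}: the output should be almost as good as each policy that the log describes well. Such guarantees are obtained through \emph{pessimism}, that is, by maximizing a lower confidence bound on the value \cite{JYW21,XCJ21,ZWB21}.

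\paragraph{Function approximation and misspecification.} In large MDPs, value functions are approximated by linear functions of $d$ known features. The \emph{inherent Bellman error} $\eps$ measures how far one step of value iteration can move a linear function out of this class \cite{MS08,ZLKB20}. Golowich and Moitra \cite{GM24} proved that small inherent Bellman error suffices for efficient learning under single-policy coverage. Against a comparator with coverage parameter $C$, their main theorem \cite[Theorem 4.1]{GM24} gives suboptimality
\begin{equation}\label{eq:gm}
\widetilde O\big(BHd^{3/2}\sqrt\eps+BHd/\sqrt n\big)\cdot(H+C),
\end{equation}
where $B$ bounds the coefficients of bounded linear functions. They also proved a lower bound of order $\sqrt\eps+1/\sqrt n$ for $d=H=2$ and $C=O(1)$. The term involving $\eps$ persists however much data is collected, and the two bounds leave its size open by a factor of $Bd^{3/2}C$, even for a fixed horizon. We therefore ask: \emph{how does the cost of inherent Bellman error depend on the coverage, the dimension, the number of actions and the horizon?}

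\subsection{Main results}

Let $J(\pi)$ be the value of $\pi$, let $A$ be the number of actions, and put
\[
\ell:=\min\{d,\log_2A\}.
\]
We use $\lesssim$ and $\gtrsim$ for inequalities up to absolute constants. In the informal statements, each $Q$-function ranges over an interval of length $O(1)$. For rewards in $[0,1]$ this follows from the assumptions of \cite{GM24}. The formal upper bound allows any range.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper} and Corollary~\ref{cor:john}]\label{thm:upper-informal}
Let $\eps\le1/(6dH^2)$. There is an algorithm whose output $\hat\pi$ satisfies the following with high probability. For every policy $\pi^\star$, with $C$ denoting its coverage parameter,
\[
J(\pi^\star)-J(\hat\pi)\lesssim(d\ell)^{1/4}\sqrt{(H^2+\sqrt H\,C)\,\eps}+d(H+C)\eps+\widetilde O\big(C\sqrt{d/n}\big)+1/n .
\]
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}]\label{thm:lower-informal}
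Let $d,H\ge3$, $A\ge 2$, $C\ge8H^{3/2}$ and $n\ge C^2d$. Suppose that $\Gamma:=(Hd\ell)^{1/4}\sqrt{C\eps}\le(\ell/d)^2$. Then every algorithm has worst-case expected suboptimality $\gtrsim\Gamma+C\sqrt{d/n}$. This matches Theorem~\ref{thm:upper-informal} up to a constant in the first term and $O(\sqrt{\log n})$ in the second.
\end{theorem}

Thus misspecification is amplified only by the square root of the coverage parameter. Its dimension factor grows from $d^{1/4}$ with two actions to $d^{1/2}$ with exponentially many. The table compares leading terms for fixed $H$ and $C\ge 1$, omitting logarithms other than $\ell$.

\begin{center}
\begin{tabular}{lcc}
 & misspecification & sampling\\\hline
Upper bound of \cite{GM24} & $Bd^{3/2}C\sqrt\eps$ & $BdC/\sqrt n$\\
Theorem~\ref{thm:upper}, same computational model & $B\ell^{1/4}\sqrt{C\eps}$ & $BC\sqrt{d/n}$\\
Corollary~\ref{cor:john}, with access to the feature set & $(d\ell)^{1/4}\sqrt{C\eps}$ & $C\sqrt{d/n}$\\\hline
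Lower bound of \cite{GM24} & $\sqrt\eps$ & $1/\sqrt n$\\
Theorem~\ref{thm:lower} & $(d\ell)^{1/4}\sqrt{C\eps}$ & $C\sqrt{d/n}$
\end{tabular}
\end{center}

\begin{remark}[Scope of the optimality claim]
When $A\ge2^d$, Theorem~\ref{thm:lower-informal} covers all $\Gamma\le1$. For fewer actions we do not determine the rate when $(\ell/d)^2\ll\Gamma\ll1$. The factor $H^{1/4}$ is proved necessary when each $Q$-function lies in some interval of unit length. Under the stricter normalization of \cite{GM24}, which in effect bounds the total reward by a constant, our bounds on the misspecification term differ by $O(H^{1/4})$ and still agree in $d,A,C,\eps$. As in \cite{GM24}, the algorithm is given $\eps$.
\end{remark}

\paragraph{Relation to prior work.} The closest work is \cite{GM24}, and we know of no later improvement of \eqref{eq:gm}. We use the pessimistic actor-critic scheme of Zanette, Wainwright and Brunskill \cite{ZWB21}. From \cite{GM24} we take the perturbed linear policies, the observation that their mean features are gradients of a Gaussian smoothing, and the idea of hiding a small change of the transitions next to an uncovered reward direction. The sampling rate $C\sqrt{d/n}$ is familiar from linear MDPs and contextual bandits \cite{ZWB21,LMS22}. Our main contribution is the sharp misspecification term, from above and from below.

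\subsection{Overview of techniques}

\paragraph{Proof idea of the upper bound.} Acting greedily with respect to a parameter perturbed by Gaussian noise of scale $\sigma$ costs $O(\sigma\sqrt\ell)$ per step. In exchange, the backup of a bounded linear function under such a policy is a signed average of greedy backups. Distance to a subspace is a seminorm, so this average is within about $B\eps/\sigma$ of linear. In \cite{GM24} the corresponding step goes through a barycentric spanner and a bound on a whole gradient, which loses $d^{3/2}$. A change of coordinates makes $B\le\sqrt d$. Only the approximation error is multiplied by the coverage, so for fixed $H$ we pay $\sigma\sqrt\ell+C\sqrt d\,\eps/\sigma$. The best $\sigma$ depends on the comparator. We try a grid of values and keep the one with the largest pessimistic certificate.

\paragraph{Proof idea of the lower bound.} Consider states $s=\pm1$ and actions $y=\pm1$ with features $y(\tau,s)$. The value of an action is $y(\tau-bs)$ for a hidden sign $b$, and the data do not cover the second coordinate. Let state $s$ occur with probability $(1+\tau bs)/2$. Given $s$, both actions then have posterior mean value zero. A comparator that knows $b$ can earn $\tau/2$ while keeping the mean of the second coordinate at zero. The tilt changes greedy backups by only $O(\tau^2)$, so it can be hidden from the data when $\tau^2\approx C\eps$.

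With $2^k$ actions we can present $k$ such decisions simultaneously and tilt a random one, which divides the Bellman error by $k$. The harder step is to gain from the dimension without adding actions. We replace $s$ by a vector in $\R^m$ and construct tilts with the same effect on the posterior whose Fourier transforms are uniformly $O(1/\sqrt m)$. This divides the Bellman error by a further $\sqrt m$. Taking $k\approx\ell$ and $m\approx d/\ell$ gives $\tau^2\approx\sqrt{d\ell}\,C\eps$.

\paragraph{Organization of the paper.} Section~\ref{sec:prelim} sets up the problem, and Section~\ref{sec:struct} analyzes backups under perturbed policies. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. The appendices discuss further literature and record three standard facts.

\section{Preliminaries}\label{sec:prelim}

An MDP has horizon $H$, countable state spaces $\mathcal X_h$, an action set $\mathcal A$ of finite size $A\ge2$, transition kernels $P_h$, rewards $r_h(x,a)\in[-1,1]$ and an initial state $x_1$. We write $P_hF(x,a)=\E_{x'\sim P_h(x,a)}F(x')$. Policies may be randomized and history-dependent, and $J(\pi)=\E^\pi\sum_hr_h(x_h,a_h)$. A \emph{mixture} draws one of several policies before the episode starts. For a Markov policy $\pi$, we let $Q_h^\pi$ be its action-value function and write $f_h(x,\pi)=\E_{a\sim\pi_h(x)}f_h(x,a)$. All features and value functions vanish at step $H+1$.

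\subsection{Inherent Bellman error}

The feature maps $\phi_h:\mathcal X_h\times\mathcal A\to\R^d$ are known. Let $\mathcal Q_h=\{\ip{\phi_h}{w}:w\in\R^d\}$, and define
\[
\|w\|_h=\|\ip{\phi_h}{w}\|_\infty,\qquad
\mathcal B_h=\{w:\|w\|_h\le1\},\qquad
V_{h,\theta}(x)=\max_a\ip{\phi_h(x,a)}{\theta}.
\]
The map $\dist_h(F)=\min_{Q\in\mathcal Q_h}\|F-Q\|_\infty$ is a continuous seminorm on bounded functions.

\begin{assumption}[Inherent Bellman error]\label{asm:ibe}
For all $h$ and $\theta$, we have $\dist_h(r_h)\le\eps$ and $\dist_h(P_hV_{h+1,\theta})\le\eps\|\theta\|_{h+1}$.
\end{assumption}

The assumption in \cite{ZLKB20,GM24}, which we call the \emph{standard form}, asks that for each $\theta\in\mathcal B_{h+1}$ there be $\theta'\in\mathcal B_h$ with $\|r_h+P_hV_{h+1,\theta}-\ip{\phi_h}{\theta'}\|_\infty\le\eps/2$. It implies Assumption~\ref{asm:ibe}: take $\theta=0$, subtract, and use positive homogeneity.

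We call the features \emph{affine} if every $\mathcal Q_h$, $h\in[H]$, is known to contain the constant functions.

\begin{assumption}[Boundedness]\label{asm:bounded}
There are known $B\ge1$ and $R\in[1,H]$ such that, for all $h\in[H]$:
\begin{enumerate}
\item $\|\phi_h(x,a)\|_2\le1$ for all $x,a$, and $\|w\|_2\le B$ for all $w\in\mathcal B_h$;
\item for each Markov policy $\pi$ there is $c_h^\pi\in\R$ with $\|Q_h^\pi-c_h^\pi\|_\infty\le R$, where $c_h^\pi=0$ unless the features are affine.
\end{enumerate}
\end{assumption}

The first item is also assumed in \cite{GM24}. The second always holds with $R=H$. It holds with $R\le2$ under the standard form if rewards lie in $[0,1]$ and $H\eps\le2$. Indeed, iterating $\theta\mapsto\theta'$ from $\theta=0$ puts the optimal $Q$-function within $H\eps/2$ of a function bounded by $1$, so $0\le Q_h^\pi\le2$.

\subsection{Perturbed linear policies}

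Throughout, $g\sim\mathcal N(0,I_d)$.

\begin{definition}[\cite{GM24}]
For $v\in\R^d$ and $\sigma>0$, the rule $\pi_{h,v,\sigma}$ draws $g$ and plays a maximizer of $a\mapsto\ip{\phi_h(x,a)}{v+\sigma g}$. We write $\psi_{h,v,\sigma}(x)$ for the mean of the feature vector it selects at $x$.
\end{definition}

The selected feature vector is almost surely unique, so tie-breaking does not affect $\psi_{h,v,\sigma}$.

\subsection{The offline learning problem}

\begin{assumption}[Data]\label{asm:data}
The dataset is $\mathcal D=\{(h_i,x_i,a_i,r_i,x_i')\}_{i=1}^n$. The triple $(h_i,x_i,a_i)$ may depend on earlier samples. Given these samples and the triple, $r_i=r_{h_i}(x_i,a_i)$ and $x_i'\sim P_{h_i}(x_i,a_i)$.
\end{assumption}

Put $\varphi_i=\phi_{h_i}(x_i,a_i)$, $I_h=\{i:h_i=h\}$, $n_h=|I_h|$ and $\Sigma_h=\sum_{i\in I_h}\varphi_i\varphi_i^\top$.

\begin{definition}[Coverage parameter; \cite{ZWB21,GM24}]
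Let $C_h^\pi=\sqrt n\,\|\E^\pi\phi_h(x_h,a_h)\|_{\Sigma_h^{-1}}$ and $C^\pi=\sum_hC_h^\pi$. Here $\|u\|_{\Sigma_h^{-1}}=\inf\{\|\beta\|_2:u=\sum_{i\in I_h}\beta_i\varphi_i\}$, which equals $(u^\top\Sigma_h^{-1}u)^{1/2}$ when $\Sigma_h$ is invertible.
\end{definition}

For affine features, any representation of a mean feature has $\sum_i\beta_i=1$. Then $C_h^\pi\ge\sqrt{n/n_h}$ and $C^\pi\ge H^{3/2}$, which explains the condition on $C$ in Theorem~\ref{thm:lower-informal}.

\section{Structural properties of perturbed linear policies}\label{sec:struct}

The following lemma sharpens \cite[Lemma 3.1]{GM24}. Its point is that the coefficient of $1/\sigma$ does not involve the dimension.

\begin{lemma}\label{lem:backup}
Under Assumptions~\ref{asm:ibe} and~\ref{asm:bounded}, for all $h<H$, $v,w\in\R^d$ and $\sigma>0$,
\[
\dist_h\big(P_h\ip{\psi_{h+1,v,\sigma}}{w}\big)\le\eps\|w\|_2\Big(\frac{\|v\|_{h+1}}{\sigma}+\sqrt d\Big).
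\]
\end{lemma}

We first collect some standard facts about Gaussian smoothing; compare \cite{ALST14,GM24}.

\begin{lemma}\label{lem:smooth}
Fix $h,x,\sigma$ and let $\Phi(v)=\E V_{h,v+\sigma g}(x)$. Then:
\begin{enumerate}
\item[(a)] $\nabla\Phi(v)=\psi_{h,v,\sigma}(x)=\sigma^{-1}\E[V_{h,v+\sigma g}(x)\,g]$;
\item[(b)] $\nabla\Phi$ is $(1/\sigma)$-Lipschitz in the Euclidean norm;
\item[(c)] $\Phi(v)\ge V_{h,v}(x)$ and $\Phi(0)\le\sigma\sqrt{2\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\theta\mapsto V_{h,\theta}(x)$ is convex and $1$-Lipschitz, and almost everywhere its gradient is the maximizing feature vector. Differentiating under the expectation gives the first equality in (a). Differentiating the Gaussian density instead gives the second.

Features have norm at most $1$, so $\|\nabla\Phi(v)-\nabla\Phi(v')\|_2$ is at most twice the total variation distance between $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$. By Pinsker's inequality this is at most $\|v-v'\|_2/\sigma$, proving (b).

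Part (c) follows from Jensen's inequality and $\E\max_a\ip{\phi_h(x,a)}{g}\le\min\{\sqrt d,\sqrt{2\ln A}\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:backup}]
By Lemma~\ref{lem:smooth}(a) and Fubini's theorem,
\[
P_h\ip{\psi_{h+1,v,\sigma}}{w}=\sigma^{-1}\E\big[\ip gw\,P_hV_{h+1,v+\sigma g}\big].
\]
The map $\theta\mapsto P_hV_{h+1,\theta}$ is Lipschitz for the supremum norm, so the right side is a Bochner integral in the space of bounded functions. We may therefore move the seminorm $\dist_h$ inside the expectation. By Assumption~\ref{asm:ibe}, the distance is at most
\[
\frac\eps\sigma\,\E\big[|\ip gw|\,(\|v\|_{h+1}+\sigma\|g\|_2)\big].
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\section{The multiscale actor-critic algorithm}\label{sec:upper}

The critic searches over closed convex sets $\mathcal W_h$ satisfying, for some $\rho\in[1,B]$,
\[
\mathcal B_h\subseteq\mathcal W_h\subseteq\rho\mathcal B_h\cap\{w:\|w\|_2\le B\}.
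\]
Two choices matter: the Euclidean ball of radius $B$, with $\rho=B$, and $\mathcal B_h$ itself, with $\rho=1$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:ibe}, \ref{asm:bounded} and~\ref{asm:data} hold, and suppose $6\rho BH^2\sqrt d\,\eps\le1$. Let $\eta,\delta\in(0,1)$ and $\iota=\log(3ndBH/(\eta\delta))$. With probability at least $1-\delta$, the mixture $\hat\pi$ returned by the algorithm of Section~\ref{sec:alg} satisfies, for every policy $\pi^\star$ with $C:=C^{\pi^\star}<\infty$,
\begin{equation}\label{eq:main}
J(\pi^\star)-J(\hat\pi)\lesssim R\,\ell^{1/4}\sqrt{\rho B(H^2+\sqrt H\,C)\,\eps}+RB\sqrt d\,(H+C)\eps+\rho RC\sqrt{\frac{d\iota}{n}}+\eta .
\end{equation}
The algorithm uses $\mathrm{poly}(d,H,n,B,1/\eta,\log(1/\delta))$ arithmetic operations, Gaussian samples, maximizations of a linear function over the actions at a given state, and calls to separation oracles for the sets $\mathcal W_h$.
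\end{theorem}

For Euclidean balls the separation oracle is trivial. Even with $\rho=B$ and $R=H$, the bound \eqref{eq:main} improves the two terms of \eqref{eq:gm} by factors of order at least $d^{5/4}$ and $\sqrt d$. It also holds in a larger range than the range $\eps\lesssim(BH)^{-2}d^{-3}$ of \cite{GM24}.\footnote{Our number of rounds is polynomial in $B$, as is the number of rounds prescribed in \cite{GM24}.} The second choice of $\mathcal W_h$ removes $B$ altogether.

\begin{corollary}\label{cor:john}
Let Assumptions~\ref{asm:ibe}, \ref{asm:bounded} and~\ref{asm:data} hold with any $B$, and suppose $6dH^2\eps\le1$. Then there is an algorithm that attains \eqref{eq:main} with $\rho=1$ and with $B$ replaced by $\sqrt d$.
\end{corollary}

\begin{proof}
The closed convex hull of $\{\pm\phi_h(x,a)\}$ is a symmetric convex body with polar $\mathcal B_h$. By Lemma~\ref{lem:john}, an invertible linear change of the features places this body between the balls of radii $d^{-1/2}$ and $1$. In these \emph{John coordinates}, $B=\sqrt d$ is valid. The classes $\mathcal Q_h$, and hence $\eps$, $R$ and $C^\pi$, are unchanged. Apply Theorem~\ref{thm:upper} with $\mathcal W_h=\mathcal B_h$.
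\end{proof}

The algorithm of Corollary~\ref{cor:john} is efficient given John coordinates and linear optimization over the feature set, since the latter separates over $\mathcal B_h$. For an explicit list of feature vectors, both are available in time polynomial in its length, with $\sqrt{2d}$ in place of $\sqrt d$ \cite{Kha96}.

\subsection{Algorithm description}\label{sec:alg}

\begin{definition}[Parameters]
Let $c_1$ be a sufficiently large absolute constant, and set
\begin{gather*}
\sigma_{\min}=\max\Big\{8\rho BRH\eps,\ \frac{\eta}{H\sqrt\ell}\Big\},\qquad
\mathcal S=\{2^j\sigma_{\min}:j=0,1,\dots\}\cap(0,2R],\\
T=\Big\lceil\frac{2HR^2B^2}{\eta\,\sigma_{\min}}\Big\rceil,\qquad
\Lambda_h=\Sigma_h+B^{-2}I,\qquad \alpha=c_1\rho R\sqrt{d\iota}.
\end{gather*}
The condition on $\eps$ gives $\sigma_{\min}\le2R$. For each scale $\sigma\in\mathcal S$, with $n_0=0$, set
\[
\sigma_h=\sigma\big(1+\sqrt{Hn_{h-1}/n}\big),\qquad
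\zeta_h=\eps RB\Big(\frac{4\rho R}{\sigma_{h+1}}+3\sqrt d\Big),\qquad
\alpha_h=\alpha+1+\zeta_h\sqrt{n_h}.
\]
Let $\mathcal Z=[-3R,3R]$ for affine features and $\mathcal Z=\{0\}$ otherwise. Let $\mathcal K$ be the set of $(w,b)=(w_h,b_h)_{h\in[H]}$ with $w_h\in2R\mathcal W_h$ and $b_h\in\mathcal Z$. We put $w_{H+1}=0$.
\end{definition}

\paragraph{Critic.} The input is a scale $\sigma$ and a policy with $\pi_h=\pi_{h,v_h,\sigma_h}$ and $v_h\in2R\mathcal W_h$. Abbreviate $\psi_h=\psi_{h,v_h,\sigma_h}$.
\begin{enumerate}
\item By averaging sampled feature vectors, compute an estimate $\hat\psi_0$ of $\psi_1$ at the initial state and estimates $\hat\psi_i$ of $\psi_{h_i+1}(x_i')$. Use enough samples that each estimate has Euclidean error at most $\min\{\eta,n^{-1/2}\}/(2RB)$, except with probability $\delta/(2(n+1)T|\mathcal S|)$.
\item For $i\in I_h$ let $\hat e_i=\ip{\varphi_i}{w_h}+b_h-r_i-\ip{\hat\psi_i}{w_{h+1}}$. Consider the convex program
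\begin{equation}\label{eq:program}
\min_{(w,b)\in\mathcal K}\ \val(w,b):=\ip{\hat\psi_0}{w_1}+\sum_hb_h
\quad\text{s.t.}\quad
G_h(w,b):=\Big\|\sum_{i\in I_h}\varphi_i\hat e_i\Big\|_{\Lambda_h^{-1}}\le\alpha_h\ \ \forall h.
\end{equation}
\item Return a point of $\mathcal K$ which, if \eqref{eq:program} is feasible, has objective at most $\eta$ above the optimum and satisfies $G_h\le\alpha_h+1$ for all $h$.
\end{enumerate}
By Hoeffding's inequality, polynomially many samples suffice in the first step. For the third, note that $\val$ varies by at most $4RB+6RH$ on $\mathcal K$. It therefore suffices to minimize $\val+(4RB+6RH+1)\max_h(G_h-\alpha_h)_+$ over $\mathcal K$ to accuracy $\eta$. The ellipsoid method does this in polynomial time.

\paragraph{Actor.} For each $\sigma\in\mathcal S$ and each $t=1,\dots,T$, set
\[
v_h^{(t)}=\frac1T\sum_{s<t}w_h^{(s)},\qquad
\pi_h^{(t)}=\pi_{h,v_h^{(t)},\sigma_h},\qquad
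(w^{(t)},b^{(t)})=\mathrm{Critic}(\sigma,\pi^{(t)}).
\]
These calls are valid because $2R\mathcal W_h$ is convex and contains $0$. Let $\hat\pi_\sigma$ be the uniform mixture of $\pi^{(1)},\dots,\pi^{(T)}$, and define its certificate
\[
\LCB(\sigma)=\frac1T\sum_{t=1}^T\val(w^{(t)},b^{(t)})-\sum_{h=1}^H\zeta_h .
\]
The output $\hat\pi$ is the mixture $\hat\pi_\sigma$ with the largest certificate. The total number $T|\mathcal S|$ of calls is polynomial, which proves the claim about running time.

\subsection{Critic analysis}

Fix a call to the critic, with input $\pi$. For $(w,b)\in\mathcal K$ define $f_h=\ip{\phi_h}{w_h}+\sum_{j\ge h}b_j$ and the Bellman residual
\[
e_h=f_h-r_h-P_hf_{h+1}(\cdot,\pi)=\ip{\phi_h}{w_h}+b_h-r_h-P_h\ip{\psi_{h+1}}{w_{h+1}}.
\]
Every $u\in2R\mathcal W_h$ has $\|u\|_h\le2\rho R$ and $\|u\|_2\le2RB$. Also $\ip{\phi_h}{w_h}+b_h\in\mathcal Q_h$. Hence Lemma~\ref{lem:backup} and the triangle inequality give
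\begin{equation}\label{eq:residual}
\dist_h(e_h)\le\eps+2RB\eps\Big(\frac{2\rho R}{\sigma_{h+1}}+\sqrt d\Big)\le\zeta_h,\qquad\|e_h\|_\infty\le8\rho R .
\end{equation}
The first bound holds for every $w_h\in\R^d$, since $\dist_h(e_h)$ does not depend on $w_h$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, in every call to the critic, for all $(w,b)\in\mathcal K$ and all $h$,
\[
\Big\|\sum_{i\in I_h}\varphi_i\big(\hat e_i-e_h(x_i,a_i)\big)\Big\|_{\Lambda_h^{-1}}\le\alpha+1,\qquad|\val(w,b)-f_1(x_1,\pi)|\le\eta .
\]
\end{lemma}

\begin{proof}
With probability at least $1-\delta/2$, all the estimates $\hat\psi$ have the prescribed accuracy. This gives the second inequality. By Lemma~\ref{lem:proj}, replacing each $\hat\psi_i$ by its exact value then changes the first left side by at most $1$.

That side is zero for $h=H$. For $h<H$ we have $\psi_{h+1}=\psi_{h+1,u,1}$ with $u=v_{h+1}/\sigma_{h+1}$, and $\|u\|_2\le D:=2H^2B\sqrt d/\eta$. For $i\in I_h$ put
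\[
Y_i(u,w)=\ip{\psi_{h+1,u,1}(x_i')}{w}-P_h\ip{\psi_{h+1,u,1}}{w}(x_i,a_i).
\]
It remains to show that, with probability at least $1-\delta/2$, we have $\|\sum_{i\in I_h}\varphi_iY_i(u,w)\|_{\Lambda_h^{-1}}\le\alpha$ for all $h<H$, $\|u\|_2\le D$ and $w\in2R\mathcal W_{h+1}$.

For fixed $(u,w)$, each $Y_i$ is conditionally centered and lies in an interval of length $4\rho R$, so it is conditionally $2\rho R$-sub-Gaussian. Take Euclidean nets of mesh $1/(B\sqrt n)$ in the set of $u$ and of mesh $1/\sqrt n$ in the set of $w$. Their product has log-cardinality $O(d\iota)$. Moreover $\log\det(B^2\Lambda_h)\le d\log(1+nB^2)$. Apply Lemma~\ref{lem:selfnorm} to the vectors $\varphi_i\mathbf 1\{h_i=h\}$ and take a union bound over the net and over $h$. This bounds the norm by $O(\rho R\sqrt{d\iota})$ at all net points.

By Lemma~\ref{lem:smooth}(b), rounding $(u,w)$ to the net changes each $Y_i$ by at most $6R/\sqrt n$. By Lemma~\ref{lem:proj}, it changes the norm by at most $6R$.
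\end{proof}

For the rest of the section we work on the event of Lemma~\ref{lem:event}.

\begin{lemma}[Pessimism]\label{lem:pess}
In every call, \eqref{eq:program} is feasible and the returned point satisfies $\val\le J(\pi)+\sum_h\zeta_h+2\eta$. Consequently $J(\hat\pi)\ge\max_{\sigma\in\mathcal S}\LCB(\sigma)-2\eta$.
\end{lemma}

\begin{proof}
The choice of $\sigma_{\min}$ and the condition on $\eps$ give
\[
\sum_h\zeta_h\le\frac{4\rho BR^2H\eps}{\sigma_{\min}}+3RBH\sqrt d\,\eps\le R .
\]
Set $b_h=c_h^\pi-c_{h+1}^\pi$, with $c_{H+1}^\pi=0$. The Bellman equation for $Q^\pi$ gives $|b_h|\le2R+1$, so $b_h\in\mathcal Z$.

We construct $w_h\in2R\mathcal B_h$ by backward induction. Given $w_{h+1}$, the first bound in \eqref{eq:residual} lets us choose $w_h\in\R^d$ with $\|e_h\|_\infty\le\zeta_h$. Since $f_h-Q_h^\pi=e_h+P_h(f_{h+1}-Q_{h+1}^\pi)(\cdot,\pi)$, we get $\|f_h-Q_h^\pi\|_\infty\le\sum_{j\ge h}\zeta_j\le R$. Thus $\ip{\phi_h}{w_h}=f_h-c_h^\pi$ is bounded by $2R$, which completes the induction.

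By Lemmas~\ref{lem:event} and~\ref{lem:proj}, this point has $G_h\le\alpha+1+\zeta_h\sqrt{n_h}=\alpha_h$. Its objective is at most $f_1(x_1,\pi)+\eta\le J(\pi)+\sum_h\zeta_h+\eta$. This proves the first claim, and averaging over $t$ proves the second.
\end{proof}

\begin{lemma}[Error along a comparator]\label{lem:transfer}
The point returned by any call satisfies, for every $h$ and every $\pi^\star$ with $C_h^{\pi^\star}<\infty$,
\[
\big|\E^{\pi^\star}e_h(x_h,a_h)\big|\le\zeta_h\big(1+2C_h^{\pi^\star}\sqrt{n_h/n}\big)+3\alpha C_h^{\pi^\star}/\sqrt n .
\]
\end{lemma}

\begin{proof}
Write $e_h=\ip{\phi_h}{\theta}+F$ with $\|F\|_\infty=\dist_h(e_h)$. By \eqref{eq:residual}, $\|F\|_\infty\le\min\{\zeta_h,8\rho R\}$. Hence $\|\theta\|_h\le16\rho R$ and $\|\theta\|_2\le16\rho RB$. Now
\[
\Lambda_h\theta=\sum_{i\in I_h}\varphi_i\hat e_i-\sum_{i\in I_h}\varphi_i\big(\hat e_i-e_h(x_i,a_i)\big)-\sum_{i\in I_h}\varphi_iF(x_i,a_i)+B^{-2}\theta .
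\]
In the norm $\|\cdot\|_{\Lambda_h^{-1}}$, the four terms are at most $\alpha_h+1$, $\alpha+1$, $\zeta_h\sqrt{n_h}$ and $16\rho R$. So $\|\theta\|_{\Lambda_h}\le3\alpha+2\zeta_h\sqrt{n_h}$, provided $c_1\ge19$. Finally, $\Lambda_h\succeq\Sigma_h$ and the Cauchy--Schwarz inequality give $|\E^{\pi^\star}e_h|\le\zeta_h+\|\theta\|_{\Lambda_h}C_h^{\pi^\star}/\sqrt n$.
\end{proof}

\subsection{Actor analysis}

Fix $\sigma\in\mathcal S$, and let $f^{(t)},e^{(t)}$ correspond to the point returned in round $t$. The next lemma is the potential argument for follow-the-perturbed-leader \cite{ALST14}.

\begin{lemma}\label{lem:actor}
For all $h,x,a$, we have $\frac1T\sum_t\big(f_h^{(t)}(x,a)-f_h^{(t)}(x,\pi^{(t)})\big)\le\sigma_h\sqrt{2\ell}+\eta/H$.
\end{lemma}

\begin{proof}
Let $\Phi$ be as in Lemma~\ref{lem:smooth}, with scale $\sigma_h$. Parts (a) and (b) give
\[
\Phi(v_h^{(t+1)})\le\Phi(v_h^{(t)})+\frac1T\ip{\phi_h(x,\pi^{(t)})}{w_h^{(t)}}+\frac{2R^2B^2}{\sigma_hT^2}.
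\]
Sum over $t\le T$. By part (c), $\Phi(v_h^{(T+1)})\ge\frac1T\sum_t\ip{\phi_h(x,a)}{w_h^{(t)}}$ and $\Phi(v_h^{(1)})\le\sigma_h\sqrt{2\ell}$. The offsets cancel in $f_h^{(t)}(x,a)-f_h^{(t)}(x,\pi^{(t)})$, and $2R^2B^2/(\sigma_hT)\le\eta/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\pi^\star$ and write $C_h=C_h^{\pi^\star}$. Summing the definition of $e_h^{(t)}$ along a trajectory of $\pi^\star$ gives
\[
J(\pi^\star)-f_1^{(t)}(x_1,\pi^{(t)})=\sum_h\E^{\pi^\star}\big[f_h^{(t)}(x_h,a_h)-f_h^{(t)}(x_h,\pi^{(t)})-e_h^{(t)}(x_h,a_h)\big].
\]
Average over $t$ and apply Lemmas~\ref{lem:event}, \ref{lem:transfer} and~\ref{lem:actor}. For each $\sigma\in\mathcal S$ we obtain
\[
J(\pi^\star)-\LCB(\sigma)\le2\eta+\sqrt{2\ell}\sum_h\sigma_h+2\sum_h\zeta_h\big(1+C_h\sqrt{n_h/n}\big)+\frac{3\alpha C}{\sqrt n}.
\]
Since $\sum_hn_h=n$, the Cauchy--Schwarz inequality gives $\sum_h\sigma_h\le2H\sigma$. The definition of $\sigma_{h+1}$ gives $(1+C_h\sqrt{n_h/n})/\sigma_{h+1}\le(1+C_h/\sqrt H)/\sigma$. Together with Lemma~\ref{lem:pess}, this shows that for every $\sigma\in\mathcal S$,
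\begin{equation}\label{eq:tradeoff}
J(\pi^\star)-J(\hat\pi)\lesssim H\sqrt\ell\,\sigma+\frac{\rho BR^2\eps\,(H+C/\sqrt H)}{\sigma}+RB\sqrt d\,(H+C)\eps+\frac{\alpha C}{\sqrt n}+\eta .
\end{equation}

Let $\Gamma_0$ be the first term on the right of \eqref{eq:main}. At $\sigma^\star=\Gamma_0/(H\sqrt\ell)$, the first two terms of \eqref{eq:tradeoff} both equal $\Gamma_0$. If $\sigma^\star>R$, then $\Gamma_0>H$ and \eqref{eq:main} is trivial. Otherwise $\mathcal S$ contains a scale with $\sigma^\star\le\sigma\le2\max\{\sigma^\star,\sigma_{\min}\}$. At that scale the first two terms total at most $3\Gamma_0+2H\sqrt\ell\,\sigma_{\min}$. Since $\rho B\sqrt\ell H^2\eps\le1$,
\[
H\sqrt\ell\,\sigma_{\min}\le\eta+8R\rho B\sqrt\ell H^2\eps\le\eta+8R\big(\rho B\sqrt\ell H^2\eps\big)^{1/2}\le\eta+8\Gamma_0 .
\]
This proves \eqref{eq:main}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section an algorithm knows the features and all parameters, has unlimited computing power, and may output any policy.

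\begin{theorem}\label{thm:lower}
Let $d,H\ge3$, $A\ge2$, $C\ge8H^{3/2}$, $n\ge4\max\{d,H\}$ and $\eps\ge0$, and let $1\le N\le H/3$ be an integer. There are finite state spaces and affine features in $\R^d$ with the following property. For every algorithm there are
\begin{itemize}
\item an MDP with $A$ actions and rewards in $[0,1]$ that satisfies Assumptions~\ref{asm:ibe} and~\ref{asm:bounded} with $B=\sqrt d$ and $R=1$,
\item a dataset as in Assumption~\ref{asm:data} whose triples $(h_i,x_i,a_i)$ are deterministic, and
\item a Markov policy $\pi^\star$ with $C^{\pi^\star}\le C$,
\end{itemize}
for which the output $\hat\pi$ satisfies
\begin{equation}\label{eq:lower}
\E[J(\pi^\star)-J(\hat\pi)]\gtrsim\min\big\{(Nd\ell)^{1/4}\sqrt{C\eps},\ N(\ell/d)^2\big\}+\min\big\{1,\ C\sqrt{d/n}\big\}.
\end{equation}
If $N=1$, the MDP also satisfies the standard form, and its rewards are linear with coefficient vectors of norm at most $1$. It thus satisfies the inherent Bellman error and boundedness assumptions of \cite{GM24} as stated there.
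\end{theorem}

Define the \emph{minimax suboptimality} by taking the supremum over feature maps, then the infimum over algorithms, and then the supremum of $\E[J(\pi^\star)-J(\hat\pi)]$ over instances that satisfy Assumptions~\ref{asm:ibe}, \ref{asm:bounded} and~\ref{asm:data} with $R=1$ and have $C^{\pi^\star}\le C$ almost surely.

\begin{corollary}\label{cor:minimax}
Let $d,H\ge3$, $A\ge2$, $C\ge8H^{3/2}$ and $n\ge C^2d$, and suppose $\Gamma=(Hd\ell)^{1/4}\sqrt{C\eps}\le(\ell/d)^2$. The minimax suboptimality is $\gtrsim\Gamma+C\sqrt{d/n}$ and $\lesssim\Gamma+C\sqrt{d\log(n)/n}$.
\end{corollary}

\begin{proof}
For the lower bound take $N=\lfloor H/3\rfloor$. For the upper bound, note that $8H^2\le\sqrt H\,C$ and $d\sqrt H\,C\eps=\Gamma^2\sqrt{d/\ell}\le\Gamma\le1$. Hence $6dH^2\eps\le1$ and $d(H+C)\eps\le2\Gamma$. Apply Corollary~\ref{cor:john} with $\eta=1/n$ and $\delta=1/(nH)$.
\end{proof}

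\subsection{Construction of a two-action gadget}

For a finitely supported signed measure $\nu$ on $\mathbb Z^m$, write $\|\nu\|_1=\sum_\omega|\nu(\omega)|$ and $\widehat\nu(\theta)=\sum_\omega\nu(\omega)e^{\mathrm i\ip\theta\omega}$. We write $\omega_i\nu$ for $\nu$ multiplied by the $i$th coordinate, and $\mathbf 1_\omega$ for the unit mass at $\omega$. We call $\nu$ \emph{odd} if $\nu(-\omega)=-\nu(\omega)$. Let $p$ be the uniform distribution on $\{\pm1\}^m$.

The obvious tilts $\nu_i=\omega_ip$ satisfy $\frac1m\sum_i\omega_i\nu_i=p$, but their Fourier transforms reach $1$. The next lemma nearly preserves the identity while making the transforms small.

\begin{lemma}\label{lem:fourier}
There is an absolute constant $K$ such that the following holds for every $m=4^q$, $q=0,1,\dots$. Let $\Omega$ be the set of $\omega\in\mathbb Z^m$ with odd coordinates and $\|\omega\|_\infty\le\sqrt m$. There are odd signed measures $\nu_1,\dots,\nu_m$ on $\Omega$ such that, with $\bar\nu=\frac1m\sum_i\omega_i\nu_i$,
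\[
\|\bar\nu-p\|_1\le\frac1{16},\qquad\sup_{\theta\in\R^m}|\widehat\nu_i(\theta)|\le\frac K{\sqrt m},\qquad\|\nu_i\|_1\le\sqrt m .
\]
\end{lemma}

\begin{proof}
If $q<20$, take $\nu_i=\omega_ip$ and $K=2^{20}$. Now let $q\ge20$ and $L=\lceil\sqrt{2q}\rceil$, so that $2L+5\le q$. For $j\in[L]$ let $\lambda_j=2^{q-j}$, which is an even integer. With $\mathbf e_i$ the standard basis, define
\[
D_{ij}=\frac{\mathbf 1_{\lambda_j\mathbf e_i}-\mathbf 1_{-\lambda_j\mathbf e_i}}{2\lambda_j},\qquad
U_j=\frac1{2m}\sum_{i=1}^m\big(\mathbf 1_{\lambda_j\mathbf e_i}+\mathbf 1_{-\lambda_j\mathbf e_i}\big)=\frac1m\sum_{i=1}^m\omega_iD_{ij}.
\]
Let $W_0=\mathbf 1_0$ and $W_j=W_{j-1}-U_j*W_{j-1}$, where $*$ is convolution. Set
\[
\nu_i=\sum_{j=1}^LD_{ij}*W_{j-1}*p\ +\ (\omega_ip)*W_L .
\]

\emph{Support and mass.} The measures $W_j$ and $p$ are even, so $\nu_i$ is odd. It is supported on $\Omega$ because the $\lambda_j$ are even and $1+\sum_j\lambda_j\le\sqrt m$. Since $\|W_j\|_1\le2^j$ and $\|D_{ij}\|_1=1/\lambda_j$, we have $\|\nu_i\|_1\le2^{L+1}\le\sqrt m$.

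\emph{The approximate identity.} The Leibniz rule $\omega_i(\nu*\nu')=(\omega_i\nu)*\nu'+\nu*(\omega_i\nu')$ and $\omega_i^2p=p$ give
\[
\bar\nu=\Big(\sum_{j=1}^LU_j*W_{j-1}+W_L\Big)*p+\frac1m\sum_{i=1}^m\Big[\sum_{j=1}^LD_{ij}*\big(\omega_i(W_{j-1}*p)\big)+(\omega_ip)*(\omega_iW_L)\Big].
\]
The first term telescopes to $p$. We have $\sum_i|\omega_i|\le\sqrt m$ on the support of $W_j$, and $\sum_i|\omega_i|\le2m$ on the support of $W_j*p$. Therefore
\[
\|\bar\nu-p\|_1\le\sum_{j=1}^L\frac{2^j}{\lambda_j}+\frac{2^L}{\sqrt m}=2^{-q}\Big(\sum_{j=1}^L4^j+2^L\Big)\le2^{2L+1-q}\le\frac1{16}.
\]

\emph{The Fourier bound.} Fix $\theta$ and put $X=\frac12\sum_i\sin^2\theta_i$. From $|\cos x|\le e^{-(\sin^2x)/2}$ we get $|\widehat p(\theta)|\le e^{-X}$ and $|\widehat{\omega_ip}(\theta)|\le2e^{-X}$. For an even integer $\lambda$,
\[
1-\cos(\lambda x)=2\sin^2(\lambda x/2)\le\tfrac12\lambda^2\sin^2x .
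\]
Hence $0\le1-\widehat U_j(\theta)\le\lambda_j^2X/m=4^{-j}X$. Using $X^je^{-X}\le j!\le2^{j^2/2}$, we obtain
\[
|\widehat W_j(\theta)|\,e^{-X}\le2^{-j(j+1)}X^je^{-X}\le2^{-j^2/2}.
\]
Finally, $|\widehat D_{ij}|\le2^{j-q}$ and $L^2/2\ge q$, so
\[
|\widehat\nu_i(\theta)|\le2^{-q}\sum_{j\ge1}2^{j-(j-1)^2/2}+2\cdot2^{-L^2/2}\le\frac{10}{\sqrt m}.\qedhere
\]
\end{proof}

We now turn these measures into distributions over states. At state $s$, the two actions will have features $\pm(t_s,z_s)$. Property (b) below will make the actions nearly equal in posterior value, and property (c) will control the Bellman error.

\begin{lemma}\label{lem:gadget}
There is an absolute constant $K'$ such that the following holds for $m=4^q$ and $0<\tau\le1/(432m^2)$. There are a finite set $S$, vectors $(t_s,z_s)\in[0,1]\times[-1,1]^m$ for $s\in S$, a distribution $\mu$ on $S$, and signed measures $\Delta_1,\dots,\Delta_m$ on $S$ of total mass zero with $|\Delta_i|\le\mu/2$, such that:
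\begin{enumerate}
\item[(a)] $\E_\mu z_s=0$ and $\E_\mu t_s\ge3\tau/4$;
\item[(b)] $\sum_s\big|\mu(s)t_s-\frac1m\sum_i\Delta_i(s)z_{s,i}\big|\le\tau/4$;
\item[(c)] $\Big|\sum_s\Delta_i(s)\,|\theta_0t_s+\ip\theta{z_s}|\Big|\le K'|\theta_0|\tau^2/\sqrt m$ for all $i$, $\theta_0\in\R$ and $\theta\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\Omega\times\{1,17\}$. For $s=(\omega,\kappa)$ set $t_s=\kappa\tau/\|\omega\|_\infty$ and $z_s=\omega/\|\omega\|_\infty$. Define
\[
\Delta_i(\omega,1)=\tau\|\omega\|_\infty\,\nu_i(\omega),\qquad\Delta_i(\omega,17)=-\Delta_i(\omega,1)/17 .
\]
These measures are odd in $\omega$, so they have total mass zero. The measure $\mu'=2\sum_i|\Delta_i|$ has mass $\|\mu'\|_1\le3\tau m^2\le1/144$. Regard $p$ as a distribution on $\Omega\times\{1\}$ and put $\mu=(1-\|\mu'\|_1)p+\mu'$. Then $|\Delta_i|\le\mu/2$. Property (a) holds because $\mu$ is even in $\omega$ and $t_s=\tau$ on the support of $p$.

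Since $t_s\le17\tau$, the measure $\mu(s)t_s$ is within $18\tau\|\mu'\|_1\le\tau/8$ of $\tau p$ in $\|\cdot\|_1$. The measure $\frac1m\sum_i\Delta_i(s)z_{s,i}$ equals $\tau\bar\nu(\omega)$ at $(\omega,1)$ and $-\tau\bar\nu(\omega)/17$ at $(\omega,17)$. As $\|\bar\nu\|_1\le17/16$, it is within $\tau/16+\tau/16$ of $\tau p$. This proves (b).

For (c), the sum vanishes by oddness when $\theta_0=0$, so assume $\theta_0\ne0$. Let $\clip(y)=\max\{-1,\min\{1,y\}\}$. For $u\ne0$ we have $\frac12(|u+y|-|u-y|)=u\,\clip(y/|u|)$. Pairing $\omega$ with $-\omega$ therefore rewrites the sum as
\[
\theta_0\tau^2\sum_\omega\nu_i(\omega)\,\chi\Big(\frac{\ip\theta\omega}{|\theta_0|\tau}\Big),\qquad\chi(y):=\clip(y)-\clip(y/17).
\]
The function $\chi$ is continuous, piecewise linear and compactly supported. Hence $\chi(y)=\int e^{\mathrm ixy}\widetilde\chi(x)\,dx$ for a fixed function with $|\widetilde\chi(x)|\lesssim1/(1+x^2)$. By Lemma~\ref{lem:fourier}, the sum over $\omega$ has absolute value at most $K\|\widetilde\chi\|_{L^1}/\sqrt m$.
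\end{proof}

\subsection{Construction of the family of MDPs}\label{sec:family}

Assume $\eps>0$. Let $k=\min\{\lfloor\log_2A\rfloor,d-2\}$, and let $m$ be the largest power of $4$ with $km\le d-2$. Then $k\ge\ell/3$, $km\ge d/12$ and $m\le3d/\ell$. Set
\[
\gamma=\frac{8N^{3/2}}{C}\le1,\qquad\tau=\min\Big\{\Big(\frac{\eps k\sqrt m}{2K'\gamma}\Big)^{1/2},\ \frac1{432m^2}\Big\},
\]
and take the objects of Lemma~\ref{lem:gadget}.

The MDP starts with $H-3N$ \emph{idle} steps, each with a single state whose feature is the scalar $1$. These are followed by $N$ blocks of three steps. Each block has its own hidden parameter $\xi=(j,i,b)\in[k]\times[m]\times\{\pm1\}$. Let $\mu_\xi$ be the product distribution on $S^k$ whose $j$th marginal is $\mu+b\Delta_i$ and whose other marginals are $\mu$. Below, unlisted actions duplicate a listed one, and unlisted rewards are zero.

\begin{itemize}
\item \emph{Launch step.} The states $\mathfrak s,\mathfrak d,\mathfrak o$ have features $(1,1)$, $(1,\gamma)$, $(1,0)$. Every episode enters the block at $\mathfrak s$. The next state is drawn from $\mu_\xi$ at $\mathfrak s$, and it is a special state $\bot$ at $\mathfrak o$. At $\mathfrak d$ it is drawn from $\mu^{\otimes k}$ with probability $\gamma$ and is $\bot$ otherwise.
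\item \emph{Decision step.} Features have the form $(1,t,Z)\in\R\times\R\times\R^{k\times m}$. At $\mathbf s=(s_1,\dots,s_k)\in S^k$, the action $y\in\{\pm1\}^k$ has $t=\frac1k\sum_ly_lt_{s_l}$, and the $l$th row of $Z$ is $y_lz_{s_l}$. The state $\bot$ has feature $(1,0,0)$, and two further states $\mathfrak c_\pm$ have features $(1,\pm1,0)$. A pair with feature $(1,t,Z)$ moves to $\mathfrak w$ with probability $\frac12+\frac14(t-bZ_{ji})$, and to $\mathfrak l$ otherwise.
\item \emph{Payoff step.} The states $\mathfrak w,\mathfrak l$ have features $(1,0),(0,1)$ and rewards $1,0$. Both lead to the state $\mathfrak s$ of the next block, if there is one.
\end{itemize}

\paragraph{Normalization.} At each step the features span a space of dimension at most $d$. Embed it in $\R^d$, and add unreachable states whose features form a basis of a complement. Each new state has reward zero and copies the transitions of an existing pair. Linear functions take arbitrary values on the new states and are unchanged on the old ones. So the new states create no Bellman error, and the features remain affine. At payoff steps, use the standard basis of $\R^d$ as the features. At all other steps, pass to John coordinates. The first item of Assumption~\ref{asm:bounded} then holds with $B=\sqrt d$, and the reward vectors are $0$ and $\mathbf e_1$. We continue to compute in the original coordinates.

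\begin{lemma}\label{lem:valid}
Each of these MDPs satisfies Assumptions~\ref{asm:ibe} and~\ref{asm:bounded} with $R=1$. If $N=1$, it satisfies the standard form.
\end{lemma}

\begin{proof}
Rewards are linear. At idle and payoff steps, $P_hF$ is constant for every $F$. At decision steps it is linear, because the transition probabilities are.

Consider a launch step $h$ and $\theta=(\theta_{\mathrm c},\theta_0,\theta_1,\dots,\theta_k)\in\mathcal B_{h+1}$. The states $\mathfrak c_\pm$ force $|\theta_0|\le1$, and
\[
V_{h+1,\theta}(\mathbf s)=\theta_{\mathrm c}+\sum_{l=1}^k\big|\theta_0t_{s_l}/k+\ip{\theta_l}{z_{s_l}}\big| .
\]
By Lemma~\ref{lem:gadget}(c), the means of this function under $\mu_\xi$ and $\mu^{\otimes k}$ differ by at most $K'\tau^2/(k\sqrt m)$. Take the linear function that agrees with $P_hV_{h+1,\theta}$ at $\mathfrak s$ and $\mathfrak o$. It is bounded by $1$, and its error at $\mathfrak d$ is at most $\gamma K'\tau^2/(k\sqrt m)\le\eps/2$. This proves Assumption~\ref{asm:ibe}. If $N=1$, reward is paid only at step $H$, so all the approximating functions are bounded by $1$ and the standard form holds.

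From any state at a given step, an episode collects reward in $[0,1]$ before it reaches the next $\mathfrak s$ or ends. Hence each $Q_h^\pi$ lies in an interval of length $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove a lower bound for each term of \eqref{eq:lower} and use the family that gives the larger one. For the first term we may assume $\eps>0$, and we use the family of Section~\ref{sec:family}.

\paragraph{The dataset.} At each launch step, take $\lfloor n/(4N)\rfloor\ge n/(8N)$ samples from each of $\mathfrak d$ and $\mathfrak o$. Take $\lfloor n/(4H)\rfloor\ge n/(8H)$ samples from each idle state and from each of $\mathfrak c_+,\mathfrak c_-,\mathfrak w,\mathfrak l$ in every block. This uses at most $n$ samples, and we spend the rest on $\mathfrak l$. The law of the dataset does not depend on the hidden parameters.

\paragraph{The comparator and its coverage.} In a block with parameter $\xi$, let $\mu_{\xi,l}\ge\mu/2$ be the $l$th marginal of $\mu_\xi$. At a reachable state $\mathbf s$, the policy $\pi^\star$ draws signs with
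\[
\E[y_l\mid\mathbf s]=\frac{\mu(s_l)}{2\mu_{\xi,l}(s_l)}\in[0,1].
\]
By Lemma~\ref{lem:gadget}(a), its mean feature at the decision step is $(1,\frac12\E_\mu t_s,0)$. So it earns at least $\frac12+\frac{3\tau}{32}$ per block.

Except at launch steps, its mean feature is a convex combination of sampled features, which gives $C_h^{\pi^\star}\le\sqrt{8H}$. At launch steps, $(1,1)=\gamma^{-1}(1,\gamma)+(1-\gamma^{-1})(1,0)$ gives $C_h^{\pi^\star}\le4\sqrt N/\gamma$. Thus
\[
C^{\pi^\star}\le4N^{3/2}/\gamma+\sqrt8\,H^{3/2}\le C .
\]

\paragraph{The value of the learner.} Draw the parameters of the blocks independently and uniformly, and fix one block. The data, all random bits of the algorithm and of its output policy, and the episode before the decision state are jointly independent of this block's $\xi$. Condition on them. The action at the decision step is then a function $y(\mathbf s)$. Averaging over $b$, and then over $i$ and $j$, gives
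\[
\E[t-bZ_{ji}]=\frac1k\sum_{j=1}^k\sum_{\mathbf s\in S^k}y_j(\mathbf s)\Big(\mu(s_j)t_{s_j}-\frac1m\sum_{i=1}^m\Delta_i(s_j)z_{s_j,i}\Big)\prod_{l\ne j}\mu(s_l)\le\frac\tau4,
\]
by Lemma~\ref{lem:gadget}(b). The learner therefore earns at most $\frac12+\frac\tau{16}$ per block on average. For some choice of the parameters, its expected suboptimality is at least
\[
\frac{N\tau}{32}\gtrsim\min\Big\{(Nk^2m)^{1/4}\sqrt{C\eps},\ \frac N{m^2}\Big\}\gtrsim\min\big\{(Nd\ell)^{1/4}\sqrt{C\eps},\ N(\ell/d)^2\big\}.
\]

\paragraph{The sampling term.} This is a standard hypercube argument; compare \cite{ZWB21,LMS22}. Now let $m=d-1$, $\gamma=8/C$ and $\tau=\min\{1/4,\sqrt{m/n}/(5\gamma)\}$, and draw $\xi\in\{\pm1\}^m$ uniformly. The first $H-2$ steps are idle, and the last of them leads to a uniformly random state $i\in[m]$. There, action $y=\pm1$ has feature $(1,y\mathbf e_i)$. Step $H-1$ also has unreachable states $\mathfrak d_i$, where action $y$ has feature $(1,\gamma y\mathbf e_i)$. A pair with feature $(1,z)$ moves to $\mathfrak w$ with probability $\frac12+\tau\ip\xi z$, and to $\mathfrak l$ otherwise. Step $H$ is a payoff step. After normalizing as before, the MDP satisfies the standard form with error zero, and $R=1$.

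Sample each pair $(\mathfrak d_i,y)$ exactly $\lfloor n/(4m)\rfloor\ge n/(8m)$ times, and sample the other steps as before. Let $\pi^\star$ play $\xi_i$ at state $i$. Its mean feature at step $H-1$ is
\[
(1,\xi/m)=\sum_{i,y}\frac{1+y\xi_i/\gamma}{2m}\,(1,\gamma y\mathbf e_i).
\]
The $2m$ coefficients are at most $1/(m\gamma)$ in absolute value. So $C_{H-1}^{\pi^\star}\le4/\gamma=C/2$, and again $C^{\pi^\star}\le C$.

For $|x|\le1/4$, the KL divergence between Bernoulli laws with means $\frac12+x$ and $\frac12-x$ is at most $22x^2$. Flipping $\xi_i$ affects at most $n/(2m)$ samples, so the two laws of the dataset have KL divergence at most $11n\tau^2\gamma^2/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. At state $i$ the learner therefore plays $-\xi_i$ with probability at least $1/4$, at a cost of $2\tau$. Its expected suboptimality is at least $\tau/2\gtrsim\min\{1,C\sqrt{d/n}\}$. \qed

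\appendix

\section{Further comparison with related work}

\paragraph{Actor-critic methods.} Guarantees under coverage of mean features are known for linear MDPs and for classes closed under policy backups \cite{ZWB21,NO24}; see \cite{XCJ21} for general function classes. These assumptions do not follow from low inherent Bellman error, which concerns greedy backups only \cite{GM24}. If $C$ were known, retuning the noise in \cite{GM24} would already make the leading misspecification term scale as $\sqrt{C\eps}$. Our choice of scale by certificates achieves this for all comparators at once. The dependence on $d$, $A$ and $H$ comes from Lemmas~\ref{lem:backup} and~\ref{lem:smooth}(c), the supremum-norm constraint in the critic, and the step-dependent scales $\sigma_h$.

\paragraph{Completeness under greedy backups.} Liu, Snyder and Wei \cite{LSW26} show that for general function classes, $Q^\star$-realizability and Bellman completeness do not suffice under partial coverage. Efficient algorithms under linear Bellman completeness are given in \cite{GM24b,MRO26,Fan26}. These concern online RL, where the learner collects its own data.

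\paragraph{Lower bounds and selection maps.} When the learner chooses its queries, misspecification of linear models is known to be amplified by about $\sqrt d$ \cite{DKWY20,LSW20}. That is a statement about query complexity, whereas the first term of \eqref{eq:lower} holds for arbitrarily large $n$. The map $\psi_{h,v,\sigma}$ is a weighted Steiner point of the set of available features. The proof of Lemma~\ref{lem:backup} parallels the classical proof that the Steiner point is Lipschitz for the Hausdorff distance, and its constant $\Theta(\sqrt d)$ is optimal among selections from general convex bodies; see \cite{BKLLS20}. That lower bound does not give ours. With two actions each feature set is a segment, and the obstruction in Lemma~\ref{lem:gadget} comes from averaging over states.

\section{Useful lemmas}

\begin{lemma}[{\cite[Theorem 1]{APS11}}]\label{lem:selfnorm}
Let $\varphi_1,\dots,\varphi_n\in\R^d$ be predictable with respect to a filtration. Let $Y_1,\dots,Y_n$ be adapted, with each $Y_i$ conditionally centered and $s$-sub-Gaussian. Fix $\lambda>0$ and let $\Lambda=\lambda I+\sum_i\varphi_i\varphi_i^\top$. With probability at least $1-\delta$,
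\[
\Big\|\sum_i\varphi_iY_i\Big\|_{\Lambda^{-1}}^2\le s^2\log\det(\Lambda/\lambda)+2s^2\log(1/\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:proj}
With $\Lambda$ as above, $\|\sum_i\varphi_iy_i\|_{\Lambda^{-1}}\le\|y\|_2$ for all $y\in\R^n$.
\end{lemma}

\begin{proof}
If $X$ has rows $\varphi_i^\top$, then $X(\lambda I+X^\top X)^{-1}X^\top\preceq I$.
\end{proof}

\begin{lemma}[John's theorem \cite{John48}]\label{lem:john}
Every origin-symmetric convex body in $\R^d$ has an invertible linear image that contains the Euclidean ball of radius $d^{-1/2}$ and is contained in the Euclidean unit ball.
\end{lemma}

\begin{thebibliography}{BKLLS20}
\bibitem[APS11]{APS11} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem[ALST14]{ALST14} J.~Abernethy, C.~Lee, A.~Sinha and A.~Tewari. Online linear optimization via smoothing. COLT, 2014.
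\bibitem[BKLLS20]{BKLLS20} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li and M.~Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
\bibitem[DKWY20]{DKWY20} S.~Du, S.~Kakade, R.~Wang and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
\bibitem[Fan26]{Fan26} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[GM24a]{GM24} N.~Golowich and A.~Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. arXiv:2406.11686, 2024.
\bibitem[GM24b]{GM24b} N.~Golowich and A.~Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024.
\bibitem[JYW21]{JYW21} Y.~Jin, Z.~Yang and Z.~Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
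\bibitem[Joh48]{John48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, 1948.
\bibitem[Kha96]{Kha96} L.~Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Mathematics of Operations Research} 21, 1996.
\bibitem[LSW20]{LSW20} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
\bibitem[LMS22]{LMS22} G.~Li, C.~Ma and N.~Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. arXiv:2205.10671, 2022.
\bibitem[LSW26]{LSW26} H.~Liu, B.~Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
\bibitem[MRO26]{MRO26} Z.~Mhammedi, A.~Rakhlin and N.~Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.
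\bibitem[MS08]{MS08} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR} 9, 2008.
\bibitem[NO24]{NO24} G.~Neu and N.~Okolo. Offline RL via feature-occupancy gradient ascent. arXiv:2405.13755, 2024.
\bibitem[XCJ$^+$21]{XCJ21} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
\bibitem[ZLKB20]{ZLKB20} A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.
\bibitem[ZWB21]{ZWB21} A.~Zanette, M.~Wainwright and E.~Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.
\end{thebibliography}

\end{document}
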